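# The Cost of One Bound Constraint Under Local Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gratton, Jerad and Toint showed that $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ evaluations suffice to find a first-order $\epsilon$-critical point of an unconstrained problem. They assume that the objective is bounded below, that its negative curvature is bounded on the level set, and that the local Lipschitz constant of its Hessian grows at most affinely with the gradient norm. We show that this rate does not extend to constrained problems. Under the same assumptions and with a single bound constraint, every algorithm needs $\Omega(\epsilon^{-2}/|\log\epsilon|^{\kappa})$ evaluations in the worst case, where $\kappa$ is an absolute constant and the dimension may depend on $\epsilon$. The algorithm may be randomized, use derivatives of all orders and evaluate at infeasible points. A trust-region method needs $\mathcal O(\epsilon^{-2}/|\log\epsilon|)$ evaluations on any closed convex set, so the optimal exponent is $2$. If the Hessian at the starting point has norm at most $\epsilon^{-b}$ for a fixed $b\in[0,2)$, the bounds match up to constants. The complexity is then $\Theta(\epsilon^{-7/4})$ for $b\le1$ and $\Theta(\epsilon^{-3/2-b/4})$ for $1\le b<2$.

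## 1 Introduction

For nonconvex functions with a globally Lipschitz Hessian, the optimal number of evaluations needed to find a first-order $\epsilon$-critical point is of order $\epsilon^{-3/2}$ [2]. Convex constraints do not change this order, provided that only evaluations of the objective and its derivatives are counted [3, 4].

Global Lipschitz conditions exclude many simple functions. This led Zhang et al. [15] to let the smoothness constant of the gradient grow with the gradient norm. The second-order version of their condition, introduced in [14], is

$$
\|\nabla^2 f(y)-\nabla^2 f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|\qquad\text{whenever }\|y-x\|\le\delta. \tag{1.1}
$$

Gratton, Jerad and Toint [8] designed an adaptive Newton method that needs $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ evaluations under (1.1). A related analysis appears in [12], and tensor methods are treated in [9, 11]. Fang, Marumo and Takeda [7] obtained $\mathcal O(\epsilon^{-3/2})$ under a weaker, pointwise form of (1.1). Without constraints, therefore, replacing the global condition by (1.1) leaves the optimal order in $\epsilon$ unchanged.

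One might expect the same order when (1.1) and convex constraints are combined. We prove that one bound constraint already raises the exponent from $3/2$ to $2$. We also find that the complexity then depends on the Hessian at the starting point, which plays no role in the bound of [8]. Under the assumptions of [8], and for unrestricted dimension, our bounds are as follows.

| Bound on $\Vert\nabla^2f(x_0)\Vert$ | Lower bound (one bound constraint) | Upper bound (any closed convex set) |
|---|---|---|
| $\epsilon^{-b}$, $0\le b\le1$ | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |
| $\epsilon^{-b}$, fixed $b\in[1,2)$ | $\epsilon^{-3/2-b/4}$ | $\epsilon^{-3/2-b/4}$ |
| $\epsilon^{-2}$ or larger, or none | $\epsilon^{-2}/\log^{\kappa}(1/\epsilon)$ | $\epsilon^{-2}/\log(1/\epsilon)$ |

The first two rows are tight up to constants. In the last row we do not determine the exact power of the logarithm.

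The mechanism is the following. A constraint can hold the iterates on the side of a steep and narrow valley. There the gradient is large although the criticality measure is small, so (1.1) allows $f$ to be very rough along the boundary. However, $f$ must be smooth again on the nearby valley floor, so its rough part must have a very small amplitude. The hard function of [2] does not have this property. We replace it by a chain on several scales, in which each fine chain serves only to reveal one link of the next coarser chain and is then switched off.

Chain functions and their random rotation come from [2, 13], and smooth gates of a similar kind are used in [1]. Lower bounds of order $\epsilon^{-2}$ for constrained problems with globally Lipschitz higher derivatives were recently given in [16]. They concern other settings, since with a known convex set and access to Hessians such problems are solved in $\mathcal O(\epsilon^{-3/2})$ evaluations [3, 4]. We know of no earlier lower bound above $\epsilon^{-3/2}$ for the problem studied here.

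Section 2 states the assumptions and describes a trust-region method, whose complexity is bounded in Section 3. Section 4 constructs the multiscale chain. Sections 5 and 6 derive the lower bounds, and Section 7 concludes. Two technical proofs are given in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $[x]_1$ for the first coordinate of $x$. The quantity $\|\nabla^iu(x)\|$ is the largest absolute value of the $i$-th derivative of $u$ at $x$ along a unit vector; it equals the usual norm of the symmetric tensor $\nabla^iu(x)$. We set $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$.

## 2 A Trust-Region Method for Convex Constraints using Local Smoothness

Let $\mathcal F\subseteq\mathbb R^n$ be closed and convex, and let $x_0\in\mathcal F$. We study the problem $\min_{x\in\mathcal F}f(x)$ under the four assumptions of [8].

**AS.1** $f\in C^2(\mathbb R^n)$.

**AS.2** $f\ge f_{\rm low}$ on all of $\mathbb R^n$.

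**AS.3** Condition (1.1) holds on $\mathbb R^n$.

**AS.4** $\nabla^2f(x)\succeq-\kappa_BI$ at every $x\in\mathbb R^n$ with $f(x)\le f(x_0)$.

As in [3], a point $x$ is *$\epsilon$-critical* if $x\in\mathcal F$ and

$$
\chi(x):=\max\{-\nabla f(x)^\top d\;:\;x+d\in\mathcal F,\ \|d\|\le1\}\le\epsilon .
$$

When $\mathcal F=\mathbb R^n$, we have $\chi(x)=\|\nabla f(x)\|$.

Fix arbitrary finite positive constants $L_0,L_1,\delta,\kappa_B,\Delta,\kappa_g$, which we call the *class constants*. For $B\in[1,\infty]$, let $\mathcal P(B)$ be the set of problems $(f,\mathcal F,x_0)$, in any dimension, that satisfy AS.1–AS.4 and

$$
f(x_0)-f_{\rm low}\le\Delta,\qquad\|g_0\|\le\kappa_g,\qquad\|H_0\|\le B .
$$

The bound of [8] is uniform over the unconstrained problems of $\mathcal P(\infty)$.

AS.3 gives little direct information where the gradient is large. Together with AS.2, it nevertheless controls

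$$
\omega(x,r):=\max_{\|y-x\|\le r}\|\nabla^2f(y)-\nabla^2f(x)\|
$$

on the whole level set. The idea, in the manner of Ekeland's principle [6], is to apply AS.3 from a nearby point with a smaller gradient.

**Lemma 2.1.** *Suppose that AS.1–AS.3 hold and $f(x)-f_{\rm low}\le\Delta$. Let $m\ge1$ be an integer and $0<r\le2^{-m-1}\delta$. Then*

$$
\omega(x,r)\le3L_02^mr+\frac{20L_1\Delta}{m}.
$$

*In particular, $\omega(x,\delta/4)\le\kappa_V:=2L_0\delta+20L_1\Delta$.*

**Proof.** For $0\le i\le m$, let $f_i$ be the minimum of $f$ on the closed ball of centre $x$ and radius $2^ir$. Since $f_0-f_m\le\Delta$, some $i<m$ satisfies $f_i-f_{i+1}\le\Delta/m$. Put $\varrho=2^ir$, and let $w$ be a point of the ball of radius $\varrho$ with $f(w)=f_i$. Let $z$ minimize

$$
f(z)+\frac{2\Delta}{m\varrho^2}\|z-w\|^2\qquad\text{subject to }\|z-w\|\le\varrho .
$$

On the boundary sphere this function is at least $f_{i+1}+2\Delta/m>f(w)$. Hence $z$ is interior, and $\|\nabla f(z)\|\le4\Delta/(m\varrho)$.

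If $\|y-x\|\le r$, then $\|x-z\|\le2\varrho$ and $\|y-z\|\le3\varrho\le\delta$. Applying AS.3 twice from $z$ gives

$$
\|\nabla^2f(y)-\nabla^2f(x)\|\le5\varrho\Big(L_0+\frac{4L_1\Delta}{m\varrho}\Big).
$$

The first claim follows from $\varrho\le2^{m-1}r$, and the second is the case $m=1$. ∎

The following method uses a regularized trust-region model of the kind considered in [5].

> **Algorithm 2.1: Regularized Trust Region (RTR)**
>
> **Step 0: Initialization.** Given $x_0\in\mathcal F$ and $\epsilon\in(0,1)$, set $r_0=\delta/4$ and $k=0$.
>
> **Step 1: Step computation.** Let $m_k(s)=g_k^\top s+\tfrac12s^\top\big(H_k+\tfrac{\epsilon}{2r_k}I\big)s$. Find $s_k$ with $x_k+s_k\in\mathcal F$, $\|s_k\|\le r_k$ and $m_k(s_k)\le0$, such that either $\|s_k\|=r_k$ or
> $$\nabla m_k(s_k)^\top(x-x_k-s_k)\ge0\quad\text{for all }x\in\mathcal F. \tag{2.1}$$
>
> **Step 2: Termination.** If $\chi(x_k+s_k)\le\epsilon$, return $x_k+s_k$.
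>
> **Step 3: Update.** If $f(x_k)-f(x_k+s_k)\ge\epsilon r_k/8$, the iteration is *successful*: set $x_{k+1}=x_k+s_k$ and $r_{k+1}=r_k$. Otherwise set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$. Increase $k$ by one and return to Step 1.

A minimizer of $m_k$ over the feasible steps of length at most $r_k$ meets the requirements of Step 1. Each iteration evaluates $f$ and its first two derivatives at one new point. The only class constant used by the method is $\delta$.

**Lemma 2.2.** *Suppose that AS.1 holds and $r_k\,\omega(x_k,r_k)\le\epsilon/4$. Then iteration $k$ terminates the algorithm or is successful.*

**Proof.** If $\|s_k\|=r_k$, Taylor's theorem gives

$$
f(x_k+s_k)-f(x_k)\le m_k(s_k)-\frac{\epsilon r_k}4+\frac12\omega(x_k,r_k)r_k^2\le-\frac{\epsilon r_k}8 .
$$

Otherwise (2.1) holds, and therefore

$$
\chi(x_k+s_k)\le\|\nabla f(x_k+s_k)-\nabla m_k(s_k)\|\le r_k\,\omega(x_k,r_k)+\epsilon/2\le\epsilon .\qquad∎
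$$

## 3 Complexity Analysis of RTR

We first bound the growth of the gradient along the iterates.

**Lemma 3.1.** *Suppose that AS.1–AS.3 hold and $f(x_0)-f_{\rm low}\le\Delta$. Then every iterate satisfies*

$$
\|g_k\|\le G:=\frac{4\Delta}\delta+\sqrt{2\Delta\bar H},\qquad\text{where }\ \bar H:=\|H_0\|+\kappa_V\Big(2+\frac{64\Delta}{\delta\epsilon}\Big).
$$

**Proof.** All iterates lie in the level set. The radii of the successful iterations are at most $\delta/4$, and their sum is at most $8\Delta/\epsilon$.

Split the successful iterations before $k$ greedily into consecutive groups whose radii sum to at most $\delta/4$. Two consecutive groups have a total above $\delta/4$, so there are at most $1+64\Delta/(\delta\epsilon)$ groups. By Lemma 2.1, the Hessian changes by at most $\kappa_V$ across each group. One more application of that lemma shows that $\|\nabla^2f(y)\|\le\bar H$ whenever $\|y-x_k\|\le\delta/4$.

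Moving a distance $\varrho\le\delta/4$ from $x_k$ along $-g_k$ and using AS.2, we obtain $\|g_k\|\le\Delta/\varrho+\bar H\varrho/2$. Now choose $\varrho=\min\big(\delta/4,\sqrt{2\Delta/\bar H}\big)$. ∎

**Theorem 3.2.** *Suppose that AS.1–AS.3 hold, that $\mathcal F$ is closed and convex, and that $f(x_0)-f_{\rm low}\le\Delta$. There are $\kappa_{\rm up},\epsilon_0>0$, depending only on $L_0,L_1,\delta,\Delta$, such that for $\epsilon\le\epsilon_0$ RTR returns an $\epsilon$-critical point after at most*

$$
\kappa_{\rm up}\min\left[\frac{\epsilon^{-2}}{|\log\epsilon|},\ \ \epsilon^{-7/4}+\|H_0\|^{1/4}\epsilon^{-3/2}\right]
$$

*evaluations.*

**Proof.** Suppose that $r_*\le\delta/4$ satisfies $r_*\,\omega(x_k,r_*)\le\epsilon/4$ for all $k$. By Lemma 2.2, the radius is halved only when it exceeds $r_*$, so $r_k\ge r_*/2$ throughout. There are then at most $16\Delta/(\epsilon r_*)$ successful iterations and at most $\log_2(\delta/(2r_*))$ unsuccessful ones. The number of evaluations is thus $\mathcal O(1/(\epsilon r_*))$. We give two valid choices of $r_*$.

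First, let $m=\lceil\frac12\log_2(1/\epsilon)\rceil$ and $r_*=\epsilon m/(160L_1\Delta)$. For small $\epsilon$ we have $r_*\le2^{-m-1}\delta$, and Lemma 2.1 yields

$$
r_*\,\omega(x_k,r_*)\le3L_02^mr_*^2+\epsilon/8=\mathcal O(m^2\epsilon^{3/2})+\epsilon/8\le\epsilon/4 .
$$

This gives the first term of the minimum.

Second, AS.3 and Lemma 3.1 give $\omega(x_k,r)\le(L_0+L_1G)r$ for $r\le\delta$. We may therefore take $r_*=\min\big(\delta/4,\frac12\sqrt{\epsilon/(L_0+L_1G)}\big)$. Since $G=\mathcal O\big((\|H_0\|+1/\epsilon)^{1/2}\big)$, this gives the second term. ∎

If the gradient is bounded on the level set by a constant, the same proof gives $\mathcal O(\epsilon^{-3/2})$. This is the case when $f$ satisfies AS.2 and the first-order condition of [15]; see [10]. The rest of the paper shows that AS.1–AS.4 alone allow no such improvement.

## 4 A Multiscale Chain Function

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$, and put $\kappa_\psi=\max\psi'\ge1$. From now on, $C$ denotes constants that depend only on $\psi$ and may change between occurrences. Fix a power of two $\Lambda\ge64\kappa_\psi^2$ and set $\beta=\Lambda^{-2}$. Define

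$$
\theta(s)=\psi(3-|s|),\qquad\bar\theta(s)=\psi(4-|s|),\qquad\phi(s)=\int_0^s\psi(|s'|-1)\,\psi(5-|s'|)\,ds' .
$$

The function $\phi$ is nondecreasing, vanishes on $[-1,1]$ and satisfies $|\phi|\le4$. Its derivative equals $1$ for $2\le|s|\le4$ and $0$ for $|s|\ge5$.

Let $J\ge1$, let $T_0,\dots,T_{J-1}$ be positive even integers, and let $T_J$ be a positive integer. Choose lengths with $\rho_0>0$ and

$$
\rho_{j+1}=\Lambda T_j\rho_j\qquad(0\le j<J). \tag{4.1}
$$

We index the variables by the nodes of an ordered forest. It has $T_J$ roots, which have level $J$ and are regarded as siblings. Each node $v$ of level $j\ge1$ has a set $\mathcal C(v)$ of $T_{j-1}$ children of level $j-1$. Nodes of level $0$ are leaves. We write $i<v$ when $i$ is an elder sibling of $v$.

A node $v$ of level $j$ carries a variable $z_v$, and we put $\rho_v=\rho_j$ and $\xi_v=z_v/\rho_v$. Define the gates

$$
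\pi_v=\theta(\xi_v)\,\psi\Big(1-2\sum_{i<v}\bar\theta(\xi_i)\Big),\qquad
\gamma_v=\psi\Big(1-\frac{2}{|\mathcal C(v)|}\sum_{c\in\mathcal C(v)}\bar\theta(\xi_c)\Big),
$$

with $\gamma_v=1$ for leaves. Working upwards from the leaves, set

$$
E_v=\sum_{c\in\mathcal C(v)}\rho_c\,\phi(\xi_c)+\beta\gamma_vz_v,\qquad I_v=E_v+\sum_{c\in\mathcal C(v)}\pi_cI_c .
$$

The chain function is

$$
h=h_\star+\sum_{v\text{ root}}\pi_vI_v,\qquad h_\star=\sum_{v\text{ root}}\rho_J\,\phi(\xi_v).
$$

Because $\phi$ is flat near zero, a small variable $z_v$ is visible only through the term $\beta\gamma_vz_v$. This term appears only after more than half of the children of $v$ have moved. The gate $\pi_v$ switches the subtree of $v$ on when its elder siblings have moved, and off again when $v$ itself has moved.

Let $\Pi_v$ be the product of $\pi_a$ over $a=v$ and all ancestors $a$ of $v$. Unrolling the recursion gives

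$$
h=h_\star+\sum_{j=0}^Jh_j,\qquad h_j=\sum_{v\text{ of level }j}\Pi_vE_v. \tag{4.2}
$$

We record two elementary facts. First, *the gates $\pi_v$ of distinct siblings have disjoint supports*. Indeed, for $v<v'$ we have $\bar\theta(\xi_v)=1$ on the support of $\pi_v$, and $\bar\theta(\xi_v)\le1/2$ on the support of $\pi_{v'}$. Second,

$$
|I_v|\le8\rho_v/\Lambda\qquad\text{whenever }|\xi_v|\le3. \tag{4.3}
$$

This follows by induction on the level. The bound for the children gives $|\pi_cI_c|\le\rho_c$, so (4.1) yields $|I_v|\le5\rho_v/\Lambda+3\beta\rho_v$.

**Lemma 4.1.** *If some root $v$ has $|\xi_v|<4$, then some node $w$ satisfies $|z_w|\le4\rho_J$ and $\partial_wh(z)\ge\beta$.*

**Proof.** We descend through the forest, maintaining a family $\mathcal S$ of siblings and a function $F$ with three properties:

- some $v\in\mathcal S$ has $|\xi_v|<4$;
- either $\mathcal S$ is the family of roots and $F=h$, or $\mathcal S=\mathcal C(a)$ and $F=I_a$ for a node $a$ with $|\xi_a|<2$;
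- $\partial_wh(z)=\partial_wF(z)$ for every $w$ that belongs to $\mathcal S$ or descends from a member of $\mathcal S$.

We start with the roots. Let $v$ be the eldest member of $\mathcal S$ with $|\xi_v|<4$. The second factor of $\pi_v$ then equals $1$ at $z$, so

$$
\partial_vF=\phi'(\xi_v)+\beta\,\theta(\xi_v)\gamma_v+\frac{\theta'(\xi_v)}{\rho_v}I_v+\sum_{v'>v}I_{v'}\,\partial_v\pi_{v'}+\beta z_a\,\partial_v\gamma_a. \tag{4.4}
$$

The last term is absent for the roots.

Suppose that $|\xi_v|\ge2$. The first term of (4.4) equals $1$ and the second is nonnegative. By (4.3), the third is at most $8\kappa_\psi/\Lambda$ in absolute value. The supports of the gates are disjoint, so the sum has at most one nonzero term, of size at most $(8\rho_v/\Lambda)(2\kappa_\psi^2/\rho_v)$. By (4.1), the last term has size at most

$$
\beta\cdot2\rho_a\cdot\frac{2\kappa_\psi^2}{|\mathcal S|\rho_v}=\frac{4\kappa_\psi^2}\Lambda .
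$$

Hence $\partial_vh\ge1-28\kappa_\psi^2/\Lambda\ge1/2\ge\beta$, and we take $w=v$.

Suppose now that $|\xi_v|<2$. Then $\theta'(\xi_v)=\bar\theta'(\xi_v)=0$, the last three terms of (4.4) vanish, and $\partial_vh\ge\beta\gamma_v$. If $v$ is a leaf, or if all its children have $|\xi_c|\ge4$, then $\gamma_v=1$ and we take $w=v$.

Otherwise we continue with $\mathcal S=\mathcal C(v)$ and $F=I_v$. The three properties persist, because the descendants of $v$ enter the previous $F$ only through $\pi_vI_v$, and $\pi_v(z)=1$. The descent ends at a leaf at the latest. ∎

We next describe the order in which the variables can be discovered. Put $D_0=1$ and $D_{j+1}=T_jD_j/2$. The $i$-th root has *offset* $(i-1)D_J$. The $i$-th child of a node $a$ of level $j+1$ has offset $o(a)+(i-1)D_j$, where $o(a)$ is the offset of $a$. A node $v$ of level $j$ has *rank* $o(v)+D_j$. By (4.1), the last root has rank

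$$
N:=T_JD_J=\frac{T_J\rho_J}{\rho_0\,(2\Lambda)^J}. \tag{4.5}
$$

**Lemma 4.2.** *Let $k\ge1$, and let $\mathcal Z_k$ be the open set of all $z$ such that $|z_w|<\rho_0$ for every $w$ of rank at least $k$. On $\mathcal Z_k$, none of $h_\star,h_0,\dots,h_J$ depends on the variables of rank greater than $k$.*

**Proof.** On $\mathcal Z_k$, every node $w$ of rank at least $k$ has $\phi(\xi_w)=0$ and $\theta(\xi_w)=\bar\theta(\xi_w)=1$. A variable $z_w$ of rank greater than $k$ can therefore enter only through $\beta\,\Pi_w\gamma_wz_w$. We show that $\Pi_w\gamma_w=0$.

If $w$ has level $j+1$, its $i$-th child has rank $o(w)+iD_j$. For $i\ge T_j/2$ this is at least the rank of $w$. Thus more than half of the children have $\bar\theta(\xi_c)=1$, and $\gamma_w=0$.

If $w$ is a leaf, then $o(w)\ge k\ge1$. Going upwards from $w$, we therefore meet a first node $a$, possibly $w$ itself, that has an elder sibling. It satisfies $o(a)=o(w)$, and the sibling just before it has rank $o(a)\ge k$. Hence $\pi_a=0$. ∎

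Finally, we need bounds on the terms of (4.2) that do not grow with the number of nodes. Write $u\in\mathcal T(A,\ell)$ if $u$ is $C^\infty$ and $\|\nabla^iu\|\le A\ell^{-i}$ everywhere for $i=0,1,2,3$. Leibniz's rule gives

$$
u\in\mathcal T(A,\ell),\quad u'\in\mathcal T(A',\ell')\quad\Longrightarrow\quad uu'\in\mathcal T\big(AA',(1/\ell+1/\ell')^{-1}\big). \tag{4.6}
$$

We also have $\mathcal T(A,\ell/C)\subseteq\mathcal T(C^3A,\ell)$ for $C\ge1$.

**Lemma 4.3.** *Let $\ell_0=\rho_0$ and $\ell_j=(\rho_j\rho_{j-1}^2)^{1/3}$ for $j\ge1$. Then $h_j\in\mathcal T(C\rho_j,\ell_j)$ for $0\le j\le J$, and*

$$
|h_\star|\le4T_J\rho_J,\qquad\|\nabla h_\star\|\le\sqrt{T_J},\qquad\|\nabla^2h_\star\|\le C/\rho_J,\qquad\|\nabla^3h_\star\|\le C/\rho_J^2 .
$$

*Moreover, the partial derivative of each of these functions with respect to $z_w$ vanishes when $|z_w|>5\rho_J$.*

**Proof.** See Appendix A. ∎

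## 5 Lower Bounds with One Bound Constraint

### 5.1 The hard problems

Let $b\in[1,2]$, and let $\eta>0$ be smaller than a suitable absolute constant. Later, $\eta$ will be a constant multiple of $\epsilon$.

**Scales.** Put $M=\lceil\frac b2\log_2(1/\eta)\rceil$ and $\lambda_m=2^{-m}$, so that $\frac12\eta^{b/2}<\lambda_M\le\eta^{b/2}$. Let $Q$ be the smallest power of two such that $Q\ge2\Lambda$ and $\eta MQ\ge\sqrt{\eta\lambda_M}$. Set

$$
\rho_j=\eta M\,Q^{3^j},\qquad J=\min\{j:\rho_j\ge\sqrt\eta\},\qquad T_J=\lceil1/(\eta\rho_J)\rceil .
$$

The minimality of $Q$ gives

$$
\sqrt{\eta\lambda_M}\le\rho_0\le\max\big(2\Lambda\eta M,\ 2\sqrt{\eta\lambda_M}\big)<\sqrt\eta, \tag{5.1}
$$

so $J\ge1$. For $j<J$, the numbers $T_j=Q^{2\cdot3^j}/\Lambda$ are even integers and satisfy (4.1).

For $1\le j\le J$ we have $\rho_j=\rho_{j-1}^3/(\eta M)^2$ and $\rho_{j-1}<\sqrt\eta$. Consequently

$$
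\rho_J\le\eta^{-1/2},\qquad1\le\eta T_J\rho_J\le2,\qquad\ell_j\le\eta^{1/6}\quad(0\le j\le J). \tag{5.2}
$$

Define $a_j=\eta\rho_j/\ell_j^2$. Then $a_0=1/(MQ)$ and $a_0/\ell_0=\eta/\rho_0^2$. For $j\ge1$, we have $a_j=Q^{-3^{j-2}}/M$ and $a_j/\ell_j=\eta/\rho_{j-1}^2$. Summing and using (5.1), we obtain

$$
\sum_{j=0}^Ja_j\le\frac CM,\qquad\sum_{j=0}^J\frac{a_j}{\ell_j}\le\frac{C\eta}{\rho_0^2}\le\frac C{\lambda_M}. \tag{5.3}
$$

**Hidden directions.** Let $d$ be the number of nodes, and let $U\in\mathbb R^{p\times d}$ have orthonormal columns $u_w$. For $y\in\mathbb R^p$, $R\ge2$ and $j\in\{\star,0,\dots,J\}$, put

$$
\hat h_j(y)=\psi\big(3-\|y\|/R\big)\,h_j(U^\top y),\qquad\zeta(y)=\int_{-\infty}^{\|y\|-R}\psi(s)\,ds .
$$

For $1\le i\le3$, the $i$-th derivative of the norm is bounded by $C\|y\|^{1-i}$ in every dimension. Hence the first three derivatives of $\zeta$ are bounded by $C$, and the cutoff factor belongs to $\mathcal T(1,R/C)$. Lemma 4.3, (4.6), (5.2) and $\rho_J\ge\sqrt\eta$ now give

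$$
\hat h_j\in\mathcal T(C\rho_j,\ell_j)\quad(0\le j\le J),\qquad\eta\hat h_\star\in\mathcal T(C,1). \tag{5.4}
$$

By Lemma 4.3, the functions $h_j(z)$ and $z^\top\nabla h_j(z)$ are bounded. For $\|y\|\ge R$, the radial derivative of $\hat h_j$ is at most $\big(\kappa_\psi\sup|h_j|+\sup|z^\top\nabla h_j|\big)/R$ in absolute value. We may therefore fix $R$, independently of $p$ and $U$, so large that

$$
\frac{4\rho_J}R\le\frac{\beta\eta}2\qquad\text{and}\qquad\sum_{j\in\{\star,0,\dots,J\}}\frac{|y^\top\nabla\hat h_j(y)|}{\|y\|}\le\frac12\quad\text{for }\|y\|\ge R. \tag{5.5}
$$

**The valley and the constraint.** For $t=(t_0,\dots,t_M)\in\mathbb R^{M+1}$, define

$$
\tau_m=\frac{t_m}{\lambda_m},\qquad\mu_m=\lambda_m+\lambda_{M-m}+\frac1M,\qquad q(t)=\frac12\sum_{m=0}^M\mu_m\tau_m^2 .
$$

The weights satisfy

$$
\max(1/M,\lambda_m^2)\le\mu_m\le3,\qquad\mu_0\ge1,\qquad\mu_M\ge1,\qquad W:=\sum_m\mu_m\le6 .
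$$

The variable is $x=(t,y)$, and the feasible set is the half-space

$$
\mathcal F=\Big\{(t,y):\sum_m\mu_m(\tau_m-1)\ge0\Big\}.
$$

The starting point $x_0$ has $\tau_0=W/\mu_0$ and all other coordinates zero. It lies on $\partial\mathcal F$. Neither $\mathcal F$ nor $x_0$ depends on $U$.

For $0\le j\le J$, let $m_j$ be the largest $m\in\{0,\dots,M\}$ with $\lambda_m\ge\ell_j$. Set

$$
P_j(t,y)=\eta\,\hat h_j(y)\prod_{m=0}^{m_j}\psi(4\tau_m-2).
$$

The objective function is

$$
f_U(t,y)=q(t)+\zeta(y)-\eta\hat h_\star(y)-\sum_{j=0}^JP_j(t,y). \tag{5.6}
$$

Since $\sum_{m\le m_j}1/\lambda_m\le2/\ell_j$, the product of cutoffs in $P_j$ belongs to $\mathcal T(1,\ell_j/C)$ by (4.6). Together with (5.4), this gives

$$
\|\nabla^iP_j\|\le Ca_j\ell_j^{2-i}\qquad(i=0,1,2,3). \tag{5.7}
$$

In particular, by (5.2) and (5.3),

$$
\|\nabla_tf_U-\nabla q\|\le C\eta^{1/6}/M. \tag{5.8}
$$

### 5.2 Smoothness and criticality

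**Lemma 5.1.** *For every $U$, the function $f_U$ is $C^\infty$ and has the following properties.*

1. *$|f_U-q-\zeta|\le C$ and $-CI\preceq\nabla^2f_U\preceq C\eta^{-b}I$ everywhere. In particular, $f_U\ge-C$.*
2. *$f_U(x_0)\le C$ and $\|\nabla f_U(x_0)\|\le C$.*
3. *For all $x$ and $x'$, $\ \|\nabla^2f_U(x')-\nabla^2f_U(x)\|\le C\big(1+\|\nabla f_U(x)\|\big)\|x'-x\|$.*

**Proof.** We have $0\preceq\nabla^2q\preceq12\eta^{-b}I$. At $x_0$ we have $q\le18$, $\|\nabla q\|\le6$ and $\zeta=0$. Items 1 and 2 now follow from (5.2)–(5.4) and (5.7).

For item 3, note that $q+\zeta-\eta\hat h_\star$ has third derivative bounded by $C$. It remains to treat the $P_j$. Fix $x=(t,y)$ and put $\Gamma=1+\|\nabla f_U(x)\|$.

Call an index $m$ *loaded* if $m=0$ or $\tau_m\ge1/4$. Since $\partial q/\partial t_m=\mu_m\tau_m/\lambda_m$, (5.8) shows that $\mu_m/\lambda_m\le C\Gamma$ for every loaded $m\ge1$. The same bound is trivial for $m=0$. Therefore

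$$
\frac1{\lambda_m}\le CM\Gamma\ \text{ if $m$ is loaded},\qquad\frac1{\lambda_M}\le C\Gamma\ \text{ if $M$ is loaded}.
$$

Fix $j$, and let $m$ be the largest loaded index not exceeding $m_j$. There are three cases.

- If $m<m_j$, then $\tau_{m+1}<1/4$, so $P_j$ vanishes on the open ball of centre $x$ and radius $\lambda_{m+1}/4=\lambda_m/8$. Outside this ball, $\|\nabla^2P_j\|\le Ca_j$. Hence, for every $x'$,
$$\|\nabla^2P_j(x')-\nabla^2P_j(x)\|\le Ca_j\frac{8\|x'-x\|}{\lambda_m}\le CMa_j\Gamma\|x'-x\| .$$
- If $m=m_j<M$, then $\lambda_m<2\ell_j$. By (5.7), $\|\nabla^3P_j\|\le Ca_j/\ell_j\le CMa_j\Gamma$ everywhere.
- If $m=m_j=M$, then $\|\nabla^3P_j\|\le Ca_j/\ell_j\le C(a_j/\ell_j)\lambda_M\Gamma$ everywhere.

In all cases,

$$
\|\nabla^2P_j(x')-\nabla^2P_j(x)\|\le C\big(Ma_j+\lambda_Ma_j/\ell_j\big)\Gamma\|x'-x\| .
$$

Summing over $j$ and using (5.3) proves item 3. ∎

Let $\nabla_\parallel f$ be the component of the gradient parallel to $\partial\mathcal F$. Note that $\chi\ge\|\nabla_\parallel f\|$ on $\mathcal F$. Let $u_{\rm last}$ be the column of $U$ associated with the last root.

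**Lemma 5.2.** *Let $x=(t,y)\in\mathcal F$.*

1. *If $\|y\|\ge R+1$ or $|u_{\rm last}^\top y|<\rho_0$, then $\|\nabla_\parallel f_U(x)\|\ge\beta\eta/2$.*
2. *If $\chi(x)<1/2$, then $f_U(x)\le C$.*

**Proof.** If $\|y\|\ge R+1$, the radial derivative of $\zeta$ equals $1$. By (5.5), $\|\nabla_yf_U(x)\|\ge1/2$, which settles both items in this case. Assume from now on that $\|y\|<R+1$.

*Item 1.* Suppose first that some $\tau_m<3/4$. Let $\nu=\sum_m\mu_m\tau_m/W$, which is at least $1$ by feasibility, and let $S=\sum_m\mu_m(\tau_m-\nu)^2$. Then $S\ge1/(16M)$. The direction $e$ with components $e_m=\lambda_m(\nu-\tau_m)$ is parallel to $\partial\mathcal F$, and it satisfies $-\nabla q^\top e=S$ and $\|e\|^2\le S$. By (5.8),

$$
\|\nabla_\parallel f_U(x)\|\ge\frac1{4\sqrt M}-\frac{C\eta^{1/6}}M\ge\eta .
$$

Suppose next that all $\tau_m\ge3/4$. Since $\|y\|<2R$, (4.2) shows that $f_U(t,\cdot)=q(t)+\zeta-\eta\,h(U^\top\cdot)$ near $y$. Lemma 4.1 applies at $z=U^\top y$. For the node $w$ that it provides, (5.5) gives

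$$
-u_w^\top\nabla_yf_U(x)\ge\beta\eta-|z_w|/R\ge\beta\eta/2 .
$$

*Item 2.* Now let $S=\sum_m\mu_m(\tau_m-1)^2$ and $e_m=\lambda_m(1-\tau_m)$. The point $(t+e,y)$ is feasible, $\|e\|^2\le S$, and

$$
-\nabla q^\top e=S+\sum_m\mu_m(\tau_m-1)\ge S .
$$

If $S\ge1$, the step $e/\sqrt S$ is feasible and has norm at most $1$. Then (5.8) gives $\chi(x)\ge1-C\eta^{1/6}\ge1/2$. Hence $\chi(x)<1/2$ implies $S<1$, and so $q(t)\le S+W\le7$. Since $\zeta(y)\le1$, item 1 of Lemma 5.1 completes the proof. ∎

### 5.3 The lower bounds

An *algorithm* knows the dimension, $\mathcal F$, $x_0$, $\epsilon$ and the class. It chooses points $x^{(1)},x^{(2)},\dots$, feasible or not. Each point is a measurable function of a random seed and of the values of $f$ and all its derivatives at the earlier points. The returned point is counted among these points. The next lemma is the random rotation argument of [2, 13], adapted to ranks.

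**Lemma 5.3.** *Let $p$ be sufficiently large. For every algorithm there is a $U$ such that, with probability at least $1/2$, every feasible point among the first $N$ points chosen on $f_U$ satisfies $\|\nabla_\parallel f_U\|\ge\beta\eta/2$.*

**Proof.** Draw $U$ uniformly at random. Let $f_U^{[k]}$ be the function obtained from $f_U$ by replacing all columns of rank greater than $k$ by zero. Consider the auxiliary run in which the $k$-th evaluation is answered using $f_U^{[k]}$.

In this run, $x^{(k)}=(t^{(k)},y^{(k)})$ is determined by the seed and the columns of rank less than $k$. Conditionally on these, each column $u_w$ of rank at least $k$ is uniform on the unit sphere of a subspace of dimension at least $p-d$. Chebyshev's inequality gives

$$
\mathbb P\big(\|y^{(k)}\|\le3R\ \text{ and }\ |u_w^\top y^{(k)}|\ge\rho_0\big)\le\frac{9R^2}{\rho_0^2(p-d)} .
$$

Take $p\ge d+18NdR^2/\rho_0^2$. By a union bound, with probability at least $1/2$, every $k\le N$ satisfies $\|y^{(k)}\|>3R$ or $U^\top y^{(k)}\in\mathcal Z_k$.

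In either case $f_U=f_U^{[k]}$ near $x^{(k)}$. In the first case this is because the $\hat h_j$ vanish there, and in the second it follows from Lemma 4.2. By induction on $k$, the first $N$ points of the true run and of the auxiliary run coincide on this event.

The last root has rank $N$, so item 1 of Lemma 5.2 applies to every feasible point among them. Averaging over $U$ gives a fixed $U$ with the stated property. ∎

We say that *$\mathcal P(B)$ requires $N$ evaluations* if there is a dimension $n$ with the following property. For every algorithm there is a $C^\infty$ function $f$ on $\mathbb R^n$ such that

$$
\big(f,\ \{x:[x]_1\ge0\},\ 0\big)\in\mathcal P(B)
$$

and, with probability at least $1/2$, none of the first $\lfloor N\rfloor$ points is $\epsilon$-critical.

**Theorem 5.4.** *Fix any positive class constants, and let $\kappa=1+\log_3(2\Lambda)$, an absolute constant. The following statements hold for all sufficiently small $\epsilon$.*

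1. *$\mathcal P(\epsilon^{-2})$, and hence $\mathcal P(\infty)$, requires $c\,\epsilon^{-2}/|\log\epsilon|^\kappa$ evaluations.*
2. *For fixed $b\in[1,2)$, $\mathcal P(\epsilon^{-b})$ requires $c\,\epsilon^{-3/2-b/4}$ evaluations.*

*The constant $c>0$ and the threshold on $\epsilon$ depend only on the class constants and, in item 2, on $b$.*

**Proof.** An isometry independent of $U$ maps $x_0$ to $0$ and $\mathcal F$ to $\{x:[x]_1\ge0\}$. In these coordinates put $f(x)=\alpha f_U(\sigma x)$, where

$$
\sigma=\min\big(1,\ 1/\delta,\ \sqrt{L_1/C}\big),\qquad\alpha=\frac{\min(1,L_0,\kappa_B,\Delta,\kappa_g)}{2C},\qquad\eta=\frac{8\epsilon}{\alpha\sigma\beta}, \tag{5.9}
$$

and $C\ge1$ is the constant of Lemma 5.1. That lemma gives, for all $x$ and $x'$,

$$
\|\nabla^2f(x')-\nabla^2f(x)\|\le\big(C\alpha\sigma^3+C\sigma^2\|\nabla f(x)\|\big)\|x'-x\|,
$$

so AS.3 holds. The lemma also gives AS.2, AS.4 and the required bounds on the initial gap and gradient. Since $\eta\ge\epsilon$, we have $\|H_0\|\le C\alpha\eta^{-b}\le\epsilon^{-b}$. The problem therefore belongs to $\mathcal P(\epsilon^{-b})$.

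By Lemma 5.3, for a suitable $U$ and with probability at least $1/2$, all feasible points among the first $N$ satisfy

$$
\chi\ge\|\nabla_\parallel f\|\ge\alpha\sigma\beta\eta/2>\epsilon .
$$

It remains to estimate $N$. From $Q^{3^{J-1}}=\rho_{J-1}/(\eta M)\le1/\eta$ we obtain $3^{J-1}\le|\log\eta|/\log Q$. Then (4.5) and (5.2) give

$$
N\ge\frac1{2\Lambda\,\eta\rho_0}\left(\frac{\log Q}{|\log\eta|}\right)^{\kappa-1}. \tag{5.10}
$$

If $b=2$, then $Q=2\Lambda$ and $\rho_0\le C\eta|\log\eta|$, which proves item 1.

If $b<2$ and $\eta$ is small enough, then $Q\ge\eta^{-(2-b)/4}/(2M)\ge\eta^{-(2-b)/8}$, and (5.1) gives $\rho_0\le2\eta^{1/2+b/4}$. The last factor of (5.10) is then bounded below by a positive constant depending only on $b$. This proves item 2. ∎

The proof yields slightly more than the statement.

1. It bounds $\|\nabla_\parallel f\|$ from below. Theorem 5.4 therefore also holds when criticality is measured by the projected gradient step or by the distance from $-\nabla f$ to the normal cone. It holds as well for the single equality constraint $[x]_1=0$.
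2. The hard functions satisfy (1.1) with $\delta=\infty$, and their negative curvature is bounded on the whole space. Global versions of AS.3 and AS.4 thus do not help.

## 6 Starting Points with a Bounded Hessian

The functions of Section 5 have a large Hessian at the starting point. One may ask whether a constant bound on $\|H_0\|$ restores the order $\epsilon^{-3/2}$. It does not, because the valley can become steeper along a descent path of length about $1/\epsilon$, at the rate allowed by the proof of Lemma 3.1.

Take $b=1$ in Section 5. By item 2 of Lemma 5.2, we can subtract an absolute constant from $f_U$ to obtain a function $F$ such that

$$
F(x)\le-1\qquad\text{whenever }x\in\mathcal F\text{ and }\chi(x)<1/2. \tag{6.1}
$$

Let $\varsigma(v)=1/(1+e^{-v})$. We add one unconstrained variable $v\in\mathbb R$ and define

$$
K(v)=\eta+\eta\int_0^{1/\eta}\varsigma(v-s)\,ds,\qquad\tilde f_U(x,v)=K(v)F(x)+\log(1+e^{-v}).
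$$

The feasible set is the half-space $\mathcal F\times\mathbb R$, and the starting point is $(x_0,0)$. We write $\tilde\chi$ for the criticality measure of this problem.

**Lemma 6.1.** *The function $\tilde f_U$ is $C^\infty$ and satisfies AS.1–AS.4 with $\delta=1$ and $L_0=L_1=\kappa_B=C$. Its initial gap and the norms of its initial gradient and Hessian are at most $C$. Moreover,*

$$
\tilde\chi(x,v)\ge\tfrac12\min\big(\eta,\chi(x)\big)\qquad\text{for all }(x,v)\in\mathcal F\times\mathbb R. \tag{6.2}
$$

**Proof.** See Appendix B. ∎

**Theorem 6.2.** *Fix any positive class constants. There is a $c>0$, depending only on them, such that $\mathcal P(1)$ requires $c\,\epsilon^{-7/4}$ evaluations for all sufficiently small $\epsilon$.*

**Proof.** The value and derivatives of $\tilde f_U$ at $(x,v)$ are determined by $v$ and those of $f_U$ at $x$. Any algorithm for $\tilde f_U$ can therefore be simulated by an algorithm for $f_U$ with the same number of evaluations. By Lemma 5.3 and (6.2), for a suitable $U$ and with probability at least $1/2$, all feasible points among the first $N$ satisfy $\tilde\chi\ge\beta\eta/4$.

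Apply an isometry as before, and then the scaling (5.9) with the constant $C\ge1$ of Lemma 6.1. The scaled function satisfies AS.3 up to distance $1/\sigma\ge\delta$, and the scaled problem belongs to $\mathcal P(1)$. Since $\sigma\le1$ and the feasible set is convex, the scaling multiplies the criticality measure by at least $\alpha\sigma$. This measure is thus at least $\alpha\sigma\beta\eta/4=2\epsilon$ at the points above. Finally, (5.10) with $b=1$ gives $N\ge c\,\epsilon^{-7/4}$. ∎

Theorems 3.2, 5.4 and 6.2 together prove all entries of the table in Section 1.

## 7 Conclusions and Perspectives

Under the assumptions of [8], and in unrestricted dimension, a single bound constraint raises the optimal complexity exponent from $3/2$ to $2$. If the initial Hessian is bounded by a constant, the optimal complexity is exactly of order $\epsilon^{-7/4}$. The lower bounds apply to every algorithm in the evaluation model of Section 5.3. An extension of the fast Newton methods of [7, 8] to constraints can therefore keep their rate only under an additional assumption, such as a bound on the gradient over the level set.

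Two questions remain open. Without a bound on the initial Hessian, the complexity lies between $\epsilon^{-2}/|\log\epsilon|^\kappa$ and $\epsilon^{-2}/|\log\epsilon|$. The gap comes from the constant factor $2\Lambda$ lost at each of the $\mathcal O(\log|\log\epsilon|)$ levels of the chain, and we do not know whether some such loss is unavoidable. Our examples also need a dimension that grows with $1/\epsilon$, so they do not settle the complexity in fixed dimension.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199, 2023.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint. An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. *IMA Journal of Numerical Analysis* 32, 2012.

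[4] C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM Journal on Optimization* 30, 2020.

[5] F. E. Curtis, D. P. Robinson, C. W. Royer and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM Journal on Optimization* 31, 2021.

[6] I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications* 47, 1974.

[7] S. Fang, N. Marumo and A. Takeda. Parameter-free cubic-regularized Newton method: sharp complexity and generalized smoothness. arXiv:2607.10741.

[8] S. Gratton, S. Jerad and Ph. L. Toint. A fast Newton method under local Lipschitz smoothness. arXiv:2505.04807.

[9] S. Jerad. Fast adaptive tensor methods under local smoothness. arXiv:2606.30225.

[10] H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264.

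[11] E. Obzherin, A. Gasnikov and D. Kamzolov. Regime-adaptive tensor methods under gradient-dependent higher-order smoothness. arXiv:2612.45170.

[12] A. Semenov, M. Jaggi and N. Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] C. Xie, C. Li, C. Zhang, Q. Deng, D. Ge and Y. Ye. Trust region methods for nonconvex stochastic optimization beyond Lipschitz smoothness. *AAAI*, 2024.

[15] J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

[16] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

## Appendix A: Proof of Lemma 4.3

Let $u$ be $\phi$ or $\bar\theta$, and consider a sum $\sum_cu(z_c/\rho)$ over $T$ distinct variables. A unit vector $e$ satisfies $\sum_c|e_c|\le\sqrt T$ and $\sum_c|e_c|^i\le1$ for $i\ge2$. The first three derivatives of the sum are therefore bounded by

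$$
C\sqrt T/\rho,\qquad C/\rho^2,\qquad C/\rho^3. \tag{A.1}
$$

Together with $|\phi|\le4$ and $0\le\phi'\le1$, this proves the bounds on $h_\star$.

*The gates.* Let $v$ have level $j$, and put $S=\sum_{i<v}\bar\theta(\xi_i)$. Since $\bar\theta$ is nonnegative and has a bounded second derivative, $(\bar\theta')^2\le C\bar\theta$. Hence $\|\nabla S\|^2\le CS/\rho_j^2$.

The function $\psi(1-2S)$ vanishes near every point with $S>1/2$. At all other points, the last inequality and (A.1) give $\|\nabla^iS\|\le C\rho_j^{-i}$ for $i=1,2,3$. The chain rule and (4.6) then yield $\pi_v\in\mathcal T(1,\rho_j/C)$. Since $\sum_{i\ge j}1/\rho_i\le2/\rho_j$, repeated use of (4.6) gives

$$
\Pi_v\in\mathcal T(1,\rho_j/C),
$$

with a constant independent of the number of levels.

*The functions $E_v$.* Let $j\ge1$ and $T=T_{j-1}$. By (A.1), the means of $\phi(\xi_c)$ and of $\bar\theta(\xi_c)$ over $c\in\mathcal C(v)$ belong to $\mathcal T(C,T^{1/3}\rho_{j-1})$. By (4.1), we have $T^{1/3}\rho_{j-1}=\Lambda^{-1/3}\ell_j$ and $T\rho_{j-1}=\rho_j/\Lambda$. Therefore

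$$
\sum_{c\in\mathcal C(v)}\rho_c\,\phi(\xi_c)\in\mathcal T(C\rho_j,\ell_j),\qquad\gamma_v\in\mathcal T(C,\ell_j).
$$

Both statements are trivial for $j=0$. On the support of $\Pi_v$ we have $|z_v|\le3\rho_j$. Since $\ell_j\le\rho_j$, the function $z_v$ obeys there the bounds that define $\mathcal T(3\rho_j,\ell_j)$. Leibniz's rule now gives $\Pi_vE_v\in\mathcal T(C\rho_j,\ell_j)$.

*The sum.* The paths from the roots to two distinct nodes of level $j$ contain a pair of distinct siblings. The corresponding functions $\Pi_v$ thus have disjoint supports. At any point, at most one term contributes to $h_j$ and its derivatives, so $h_j\in\mathcal T(C\rho_j,\ell_j)$.

Finally, suppose that $|z_w|>5\rho_J$. Then $\phi(\xi_w)$, $\theta(\xi_w)$ and $\bar\theta(\xi_w)$ are locally constant. The only other occurrence of $z_w$ is in $\beta\,\Pi_w\gamma_wz_w$, which vanishes locally because $\theta(\xi_w)$ does. This proves the last statement. ∎

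## Appendix B: Proof of Lemma 6.1

By Lemma 5.1 with $b=1$, we have $F\ge-C$, $\nabla^2F\succeq-CI$ and $\|\nabla^2F\|\le C/\eta$. Also, $|F(x_0)|\le C$ and $\|\nabla F(x_0)\|\le C$.

The definition of $K$ gives

$$
\eta\le K\le2,\qquad K(0)\le2\eta,\qquad K(v)\ge\tfrac12\ \text{ for }v\ge1/\eta,
$$

and

$$
K'(v)=\eta\big(\varsigma(v)-\varsigma(v-1/\eta)\big)\in(0,\eta).
$$

The identities $\varsigma''=\varsigma'(1-2\varsigma)$ and $\varsigma'''=\varsigma'(1-6\varsigma')$, with $0<\varsigma'\le1/4$, show that $|K''|\le K'$ and $|K'''|\le K'$. In particular, $K'(v')\le3K'(v)$ whenever $|v'-v|\le1$.

The derivatives of $\tilde f_U$ are

$$
\nabla\tilde f_U=\begin{pmatrix}K\nabla F\\K'F-(1-\varsigma)\end{pmatrix},\qquad
\nabla^2\tilde f_U=\begin{pmatrix}K\nabla^2F&K'\nabla F\\K'\nabla F^\top&K''F+\varsigma'\end{pmatrix}.
$$

*AS.2 and the initial data.* We have $\tilde f_U\ge-2C$. Since $K(0)\le2\eta$, the formulas above show that the value, gradient and Hessian at $(x_0,0)$ are bounded by an absolute constant.

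*AS.3.* Let $\Gamma=1+\|\nabla\tilde f_U(x,v)\|$. Then

$$
\eta\|\nabla F(x)\|\le K(v)\|\nabla F(x)\|\le\Gamma,\qquad K'(v)|F(x)|\le\Gamma .
$$

Let $(x',v')$ be at distance $r\le1$ from $(x,v)$. Using item 3 of Lemma 5.1 in the first line, we find

$$
\begin{aligned}
\|K(v')\nabla^2F(x')-K(v)\nabla^2F(x)\|&\le\eta r\,\frac C\eta+CK(v)\big(1+\|\nabla F(x)\|\big)r\le C\Gamma r,\\
\|K'(v')\nabla F(x')-K'(v)\nabla F(x)\|&\le\eta\,\frac C\eta\,r+\eta r\|\nabla F(x)\|\le C\Gamma r,\\
|K''(v')F(x')-K''(v)F(x)|&\le\eta\Big(\|\nabla F(x)\|+\frac C\eta\Big)r+3K'(v)|F(x)|\,r\le C\Gamma r .
\end{aligned}
$$

Since $\varsigma'$ is Lipschitz, AS.3 holds with $\delta=1$.

*AS.4.* On the level set we have $KF\le C$, and $KF\ge-2C$ holds everywhere. Hence $|K''F|\le\eta|F|\le K|F|\le C$ on the level set. Because $\|\nabla^2F\|\le C/\eta$ everywhere, we also have there

$$
\|\nabla F\|^2\le\frac{2C}\eta\,(F-\inf F)\le\frac C{\eta^2},
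$$

so $K'\|\nabla F\|\le C$. Together with $K\nabla^2F\succeq-2CI$, this proves AS.4.

*Criticality.* For $x\in\mathcal F$ we have $\tilde\chi(x,v)\ge\max\big(K(v)\chi(x),|\partial_v\tilde f_U(x,v)|\big)$. If $v\ge1/\eta$, this is at least $\chi(x)/2$. If $\chi(x)\ge1/2$, it is at least $\eta/2$. In the remaining case, $v<1/\eta$ and (6.1) gives $F(x)\le-1$, so

$$
-\partial_v\tilde f_U(x,v)\ge K'(v)+\eta\big(1-\varsigma(v)\big)=\eta\big(1-\varsigma(v-1/\eta)\big)\ge\eta/2 .
$$

This proves (6.2). ∎
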